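# Greedy Fluid Mixing on the Torus, With and Without Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest way to mix a passive scalar is to stir greedily, always choosing the flow that most reduces the mix-norm. This paper asks whether greedy stirring works. We consider bounded densities on the flat torus of dimension $n\ge2$, measuring effort by the enstrophy norm and mixedness by the $\dot H^{-1}$ norm. The instantaneous greedy rule is the gradient flow of Emerick, Igraszek and Bamieh and, after a change of time, the strategy of Lin, Thiffeault and Doering. We show that on an $L^1$-dense set of densities, and on some smooth ones, this rule never degenerates, spends infinite effort, and never mixes. Any prescribed mixing rate fails for a Baire-generic bounded or two-phase density. In contrast, greedy stirring with any fixed positive look-ahead mixes every bounded density exponentially, at a rate depending only on the dimension and the look-ahead. The main step is to show that an arbitrarily small effort always suffices to reduce the mix-norm by a factor independent of the density. In two dimensions this estimate is critical, and it is false if effort is measured by the Lipschitz norm.

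**Keywords:** fluid mixing, incompressible optimal transport, gradient flows, mix-norm, enstrophy

## 1 Introduction

The best possible rate of mixing at fixed enstrophy is known to be exponential. Lower bounds on the mixing scale were proved by Crippa and De Lellis (2008), Seis (2013) and Iyer et al. (2014). Flows attaining exponential decay were built by Yao and Zlatoš (2017), Alberti et al. (2019) and Elgindi and Zlatoš (2019), among others. These flows are designed in advance, scale by scale.

An older and more practical idea is to let the state choose the flow. Cortelezzi et al. (2008) studied protocols which optimize over a short horizon. Lin et al. (2011) took the horizon to zero and computed the field which decreases the $\dot H^{-1}$ norm fastest at each instant, adding a second-order rule for states where the first variation vanishes. Their simulations showed exponential decay at a rate independent of the datum. The strategy has since been used on general domains (Zhu et al., 2024), in shell models (Guo et al., 2026) and for passive vectors (Kumar and Weber, 2026).

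Emerick et al. (2026) place this strategy in a geometric framework. Effort induces a metric on the set of reachable states, and the instantaneous rule is the gradient flow of the mix-norm in that metric. They simulate this flow and leave its use for mixing, and the link to mixing rates, as open directions. The underlying question is "does greedy stirring mix, and how fast?" To our knowledge, the evidence in this setting has so far been numerical.

For bounded densities on the torus, we show that the answer depends on whether the horizon is zero. At zero horizon a dense set of data is never mixed, and generic data obey no prescribed rate (Theorem 4). The second-order rule does not help, since these trajectories never trigger it. At any positive horizon, all data are mixed exponentially at a common rate (Theorem 5).

Two lines of earlier work are closest. Elgindi and Zlatoš (2019) showed that no prescribed flow mixes all bounded data at a common rate. For a feedback law, changing the datum also changes the flow, and we handle this with a fixed-point argument. Coti Zelati et al. (2023) showed that isotropic random flows on $\mathbb R^n$ contract the squared $\dot H^{-s}$ norm on average, at a rate proportional to $s(n-2s)$. See also Coghi and Maurelli (2023) and, for small $s$, Bedrossian et al. (2024). Our proof of Theorem 5 for $n\ge3$ adapts this averaging idea. The rate vanishes at $n=2$, $s=1$, which is the case simulated by Lin et al. and by Emerick et al., and most of our work concerns that case.

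We first state the two greedy rules and the results (Section 2), and then treat the instantaneous rule (Section 3). Averaging over shears settles the look-ahead rule for $n\ge3$ (Section 4). For $n=2$ we prove a local estimate (Section 5) and apply it at scales selected by the density (Section 6). We close with open questions (Section 7).

## 2 Problem Formulation

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^n$ with $n\ge2$. Let $\mathcal V$ be the space of zero-mean, divergence-free $H^1$ fields, with norm $\|v\|=\|Dv\|_{L^2}$. Densities $\rho\in L^\infty(\Omega)$ evolve by
$$\partial_t\rho=-\nabla\cdot(\rho v).\tag{1}$$
Following Emerick et al. (2026), let $m(\rho,\rho')\in[0,\infty]$ be the infimum of the *effort* $\int_0^1\|v_t\|\,dt$ over inputs which take $\rho$ to $\rho'$. It satisfies the triangle inequality.

We use two facts from DiPerna and Lions (1989).

- **(T1)** Each $v\in L^1(0,T;\mathcal V)$ has a measure-preserving, a.e. invertible flow $X_t$. The unique bounded solution of (1) is $(X_t)_\#\rho_0=\rho_0\circ X_t^{-1}$, and it lies in $C([0,T];L^1)$.
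- **(T2)** If $v^j\to v$ weak-$*$ in $L^\infty(0,T;\mathcal V)$, then $X^j_t\to X_t$ in measure, and likewise for the inverses.

Here (T2) follows from (T1). Solutions with a fixed datum are precompact in $C_tH^{-1}$, so one may pass to the limit in (1), and conservation of the $L^2$ norm makes the convergence strong. Reparameterizing inputs to constant speed, we see that closed $m$-balls are compact in $L^1$.

Write $\bar\rho$ for the mean of $\rho$, and set
$$u=(-\Delta)^{-1}(\rho-\bar\rho),\qquad q=\nabla u,\qquad E(\rho)=\|\rho-\bar\rho\|_{\dot H^{-1}}^2=\|q\|_{L^2}^2 .$$
Along (1), integration by parts gives
$$\tfrac12\tfrac{d}{dt}E=\int\rho\,q\cdot v=\int q\otimes q:Dv.\tag{2}$$
The direction of steepest descent is therefore $v[\rho]=-\Pi(-\Delta)^{-1}(\rho q)$, where $\Pi$ is the Leray projection. We call $\rho$ an *equilibrium* if $v[\rho]=0$. Let $\mathcal P=\{\rho:0\le\rho\le1\}$.

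**Problem 1 (Instantaneous Greedy Stirring).** Given $\rho_0\in\mathcal P$, solve (1) with $v_t=v[\rho_t]$. The effort spent by time $t$ is $S(t)=\int_0^t\|v[\rho_s]\|\,ds$.

This is the gradient flow of $E/2$, so $E(\rho_t)$ is nonincreasing. It is globally well posed by Lemma 6 below. Using $S$ as the time variable gives the fixed-enstrophy strategy of Lin et al. (2011).

**Problem 2 (Greedy Stirring with Look-Ahead).** Given $\rho^0\in L^\infty$ and $h>0$, let $\rho^{k+1}$ minimize $E$ over $\{\rho:m(\rho^k,\rho)\le h\}$.

Minimizers exist by compactness.

**Definition 3 (Trapped States).** A state $\rho_0\in\mathcal P$ is *trapped* if the solution of Problem 1 satisfies
$$v[\rho_t]\neq0\ \text{ for all }t,\qquad S(t)\to\infty,\qquad \inf_tE(\rho_t)>0 .$$

**Theorem 4.** *Let $n\ge2$, and give $\mathcal P$ the $L^1$ topology.*

1. *There exist $C^\infty$ trapped states.*
2. *Trapped states are dense in $\mathcal P$.*
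3. *Let $\omega:[0,\infty)\to(0,\infty)$ be continuous and tend to $0$ at infinity. For a residual set of $\rho_0\in\mathcal P$, the solution of Problem 1 satisfies*
$$S(t)\to\infty,\qquad\limsup_{t\to\infty}\frac{E(\rho_t)}{\omega(S(t))}=\infty .$$
*The same holds for a residual subset of the space of indicator functions.*

**Theorem 5.** *For every $n\ge2$ and $h>0$ there is $\kappa=\kappa(n,h)>0$ such that*
$$\min_{m(\rho,\rho')\le h}E(\rho')\le e^{-\kappa}E(\rho)\qquad\text{for all }\rho\in L^\infty(\Omega).\tag{3}$$
*Hence every solution of Problem 2 satisfies $E(\rho^k)\le e^{-\kappa k}E(\rho^0)$ and $m(\rho^0,\rho^k)\le kh$.*

By the lower bounds cited in the introduction, faster than exponential decay is impossible. The estimate (3) involves no norm of $\rho$ other than $E$. It therefore applies equally to states which are already finely mixed, as a greedy rule requires.

*Remark.* For $n=2$, (3) is false if effort is measured by $\int\|Dv_t\|_{L^\infty}dt$. Let $\rho$ be the indicator of a disc $B$ of radius $\varepsilon$. The Green function is $\frac1{2\pi}\log\frac1{|z|}+O(1)$. So any volume-preserving $X$ with bi-Lipschitz constant at most $e^h$ gives
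$$E(X_\#\rho)=|B|^2\Big(\tfrac1{2\pi}\log\tfrac1\varepsilon+O(1+h)\Big),$$
and $E(X_\#\rho)/E(\rho)\to1$ as $\varepsilon\to0$.

## 3 Instantaneous Stirring

We first record that Problem 1 is stable under weak convergence. We then find a local pattern which forces infinite effort (Section 3.1), and combine it with obstructions to mixing (Section 3.2).

**Lemma 6.** *Problem 1 has a unique global solution. The map $\rho\mapsto v[\rho]\in C^1$ is weak-$*$ continuous on $\mathcal P$. For each $t$, so are the maps taking $\rho_0$ to $E(\rho_t)$, to $S(t)$, and to $X_t\in C^0$.*

*Proof.* On $\mathcal P$, elliptic regularity bounds $q$ in $W^{1,p}$ and $v[\rho]$ in $W^{2,p}$ for every $p<\infty$. Compact embedding gives the continuity of $v[\cdot]$. For existence, hold the velocity fixed on short time intervals and pass to the limit by Arzelà–Ascoli.

For two solutions put $g=q-q'$. By (2),
$$\|v-v'\|\le\|q\otimes q-q'\otimes q'\|_{L^2}\le C\|g\|_{L^2},$$
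and so
$$\tfrac12\tfrac d{dt}\|g\|_{L^2}^2=\int g\otimes g:Dv+\int\rho'(v-v')\cdot g\le C\|g\|_{L^2}^2 .$$
The distance $|\bar\rho-\bar\rho'|+\|g\|_{L^2}$ metrizes weak-$*$ convergence on $\mathcal P$. Grönwall's inequality gives the remaining claims. ∎

### 3.1 States Which Cannot Reach Equilibrium

Call $\rho\in\mathcal P$ *frustrated* if $m(\rho,\sigma)=\infty$ for every equilibrium $\sigma$. A frustrated state has the first two properties in Definition 3. The first is immediate. If $S$ were bounded, then (T1) and a change of time would give a limit $\rho_\infty$ at finite distance from $\rho_0$, and Lemma 6 would give $v[\rho_\infty]=0$.

Divide an open cube $Q$ into $N^n$ equal subcubes, and call the concentric half-size cube in each a *plateau*. We say that $\rho\in\mathcal P$ is *$N$-speckled on $Q$* if:

- either $\rho-\bar\rho\ge\frac18$ on $Q$, or $\rho-\bar\rho\le-\frac18$ on $Q$;
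- on each plateau $\rho$ equals a constant, which it takes elsewhere in $Q$ only on a null set.

**Lemma 7.** *For each $Q$ and $s<\infty$ there is an $N$ such that no state which is $N$-speckled on $Q$ lies within distance $s$ of an equilibrium.*

*Proof.* Otherwise there are $N$-speckled states $\rho^N$ and flow maps $X^N$ of effort at most $s+1$ such that $\sigma^N=X^N_\#\rho^N$ is an equilibrium. Along a subsequence, $X^N\to X$ as in (T2) and $\sigma^N\to\sigma$ weak-$*$. Let $u^N,u$ be the potentials of $\sigma^N,\sigma$.

Fix $i\ne k$ and let $w^N=\partial_ku^N\,\mathbf e_i-\partial_iu^N\,\mathbf e_k$. These fields converge weakly in $\mathcal V$ to the corresponding field $w$ of $u$, which is continuous. Let $Y^N_\tau,Y_\tau$ be their flows. Since $\sigma^N\nabla u^N$ is curl-free, we have $\nabla\cdot(\sigma^Nw^N)=0$, so $Y^N_\tau$ preserves $\sigma^N$. Hence $Z^N_\tau=(X^N)^{-1}Y^N_\tau X^N$ preserves $\rho^N$. By (T2), $Z^N_\tau\to Z_\tau=X^{-1}Y_\tau X$ in measure.

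Let $P_N$ be the union of the plateaus. For a.e. $x\in P_N$, the point $Z^N_\tau x$ lies either outside $Q$ or in the same plateau as $x$. If $\chi\ge0$ is continuous and positive exactly on $Q$, it follows that
$$\int_{P_N}\chi(Z^N_\tau x)\,\operatorname{dist}(Z^N_\tau x,x)\,dx\to0 .$$
Since $1_{P_N}\rightharpoonup2^{-n}1_Q$, we obtain $Z_\tau x=x$ for a.e. $x\in Q\cap Z_\tau^{-1}Q$.

Thus $Y_\tau$ is the identity a.e. on $A\cap Y_\tau^{-1}A$, where $A=X(Q)$. As $\tau\to0$, we have $|A\setminus Y_\tau^{-1}A|\to0$ and $Y_\tau x=x+\tau w(x)+o(\tau)$ uniformly. So $w=0$ a.e. on $A$. This holds for all $i\neq k$, so $\nabla u=0$ a.e. on $A$, and therefore $\sigma-\bar\sigma=-\Delta u=0$ a.e. on $A$. This contradicts
$$\Big|\int_A(\sigma-\bar\sigma)\Big|=\lim_N\Big|\int_Q(\rho^N-\bar\rho^N)\Big|\ge|Q|/8.\qquad∎$$

**Corollary 8.** *For each ball $B$ there is $g_B\in C_c^\infty(B)$ with $0\le g_B\le\frac1{100}$ such that the following holds. If $\rho\in\mathcal P$ equals $\alpha+g_B$ on $B$ for a constant $\alpha$ with $|\alpha-\bar\rho|\ge\frac15$, then $\rho$ is frustrated.*

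*Proof.* Choose disjoint cubes $Q_j$ in a compact subset of $B$, and let $N_j$ be given by Lemma 7 with $s=j$. Fix a smooth bump in the unit cube which attains its maximum $1$ exactly on the plateau, and whose level sets at heights in $(0,1)$ are null. Place a rescaled copy in each of the $N_j^n$ subcubes of $Q_j$, with distinct positive heights. If the heights decrease quickly enough in $j$, the sum $g_B$ is smooth and at most $\frac1{100}$. The state $\rho$ is then $N_j$-speckled on $Q_j$ for every $j$. ∎

### 3.2 Trapped States

*Proof of Theorem 4.* (1) Let $\iota$ be the reflection $x_1\mapsto-x_1$, and let $H=\{0<x_1<\pi\}$. Choose a smooth $\rho_0\in\mathcal P$ with $\rho_0\circ\iota=1-\rho_0$, with $\rho_0\ge\frac12$ on $H$, and with $\rho_0=\frac34+g_B$ on a ball $B\Subset H$. Its mean is $\frac12$, so it is frustrated.

By uniqueness the symmetry persists, and $v[\rho_t]$ is tangent to $\partial H$. Thus $\int_H(\rho_t-\frac12)$ is a positive constant. So $\rho_t$ does not converge weakly to $\frac12$, and $\inf_tE(\rho_t)>0$.

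(2) Given $\rho^\circ\in\mathcal P$, choose $\alpha\in\{\frac14,\frac34\}$ with $|\alpha-\bar\rho^\circ|\ge\frac14$. Take a ball $B$ of arbitrarily small volume $\mu\le\frac1{40}$, and set
$$\mathcal K=\{\rho\in\mathcal P:\ \|\rho-\rho^\circ\|_{L^1}\le2\mu,\ \ \rho=\alpha+g_B\text{ on }B\}.$$
This set is nonempty, convex and weak-$*$ compact, and all its elements are frustrated.

The idea is to repaint those particles which will occupy $B$ at a late time $T$. For $\rho\in\mathcal K$, let $X_T^\rho$ be the flow map of Problem 1 with datum $\rho$, and define
$$\mathcal F_T(\rho)=\begin{cases}\alpha+g_B&\text{on }B,\\ \alpha&\text{on }(X^\rho_T)^{-1}(B)\setminus B,\\ \rho^\circ&\text{elsewhere.}\end{cases}$$
By incompressibility, $\mathcal F_T$ maps $\mathcal K$ into itself. It is weak-$*$ continuous by Lemma 6, because $\partial B$ is null. The Schauder–Tychonoff theorem gives a fixed point $\rho^{(T)}$.

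At time $T$, the solution starting from $\rho^{(T)}$ takes values in $[\alpha,\alpha+\frac1{100}]$ on $B$. It therefore differs there from its mean by at least $\frac18$, with a fixed sign. Testing against a bump in $B$ gives $E\ge c_B>0$ at time $T$, with $c_B$ independent of $T$. By monotonicity the same bound holds on $[0,T]$.

Let $\rho_0\in\mathcal K$ be a weak-$*$ limit point of $\rho^{(T)}$ as $T\to\infty$. By Lemma 6, $E(\rho_t)\ge c_B$ for all $t$. Since $\rho_0$ is frustrated, it is trapped.

(3) Let $U_j$ be the set of data for which $S(t)>j$ and $E(\rho_t)>j\,\omega(S(t))$ at some time $t$. It is weak-$*$ open and contains every trapped state. Hence it is open and dense in the $L^1$ topology, and $\bigcap_jU_j$ is the required residual set.

For indicator functions, take a trapped $\rho$ close to a given $1_A$, and indicators $\rho^k\to\rho$ weak-$*$. Then $\rho^k\in U_j$ for large $k$. Moreover $\|\rho^k-1_A\|_{L^1}\to\|\rho-1_A\|_{L^1}$, because this distance is an affine, weak-$*$ continuous function on $\mathcal P$. So $U_j$ is also dense among indicators. ∎

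## 4 Look-Ahead: Averaging over Shears

We turn to Theorem 5. If $X$ is bi-Lipschitz and volume-preserving, a change of variables in the dual formula for the $\dot H^{-1}$ norm gives
$$E(X_\#\rho)=\sup_f\int 2\,q\cdot\nabla f-|DX^{-\top}\nabla f|^2 .\tag{4}$$
Write $E(\rho)=\sum_{k\ne0}E_k$ for the decomposition into Fourier modes.

**Proposition 9.** *The estimate (3) holds for $n\ge3$. For $n=2$ it holds for those $\rho$ which satisfy $\sum_{|k|\le K}E_k\ge\delta E(\rho)$, with $\kappa$ depending on $h$, $K$ and $\delta>0$.*

*Proof.* For $l\in\mathbb Z^n\setminus\{0\}$, a unit vector $a\perp l$ and a phase $\vartheta$, consider the shear $v=\sqrt2\,|l|\,a\cos(l\cdot x+\vartheta)$. Its flow satisfies $DX_t^{-1}=I-tDv$. By (4) and a Neumann series, $E((X_t)_\#\rho)$ has a second-order Taylor expansion in $t$. The coefficients are bounded quadratic forms in $q$, and the remainder is at most $C_l|t|^3E(\rho)$ for small $t$.

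We compute the coefficients on trigonometric polynomials from
$$\rho_t=\rho-t\,v\cdot\nabla\rho+\tfrac{t^2}2(v\cdot\nabla)^2\rho+O(t^3).$$
Average over $\vartheta$ and sum over $a$ in an orthonormal basis of $l^\perp$. The linear term vanishes, and the coefficient of $t^2$ is $\sum_kF(k,l)E_k$, where
$$F(k,l)=|k|^2\,|k\wedge l|^2\Big(\frac1{2|k+l|^2}+\frac1{2|k-l|^2}-\frac1{|k|^2}\Big).$$
We set $F=0$ when $k\wedge l=0$.

It suffices to find a finite nonnegative combination $G(k)=\sum_lc_lF(k,l)$ with the following bounds:

- if $n\ge3$, then $G\le-1$ for all $k\neq0$;
- if $n=2$, then $G\le-1$ for $0<|k|\le K$, and $G\le\delta/2$ for all $k\neq0$.

Indeed, for a small $t$ independent of $\rho$, one of the shears then has effort at most $h$ and multiplies $E$ by at most $1-ct^2$.

Fix a smooth radial $w\ge0$, $w\not\equiv0$, supported in $1<|\lambda|<2$. Put
$$M(\xi)=\int w(\lambda)F(\xi,\lambda)\,d\lambda,\qquad M_N(\xi)=N^{-n}\sum_{l}w(l/N)F(\xi,l/N).$$
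By homogeneity, $M_N(k/N)$ is a combination of the allowed form.

The factor $|\xi\wedge\lambda|^2$ contributes $\sin^2\theta$, where $\theta$ is the angle between $\xi$ and $\lambda$. This turns the angular density $\sin^{n-2}\theta$ of $S^{n-1}$ into that of $S^{n+1}$. So the mean of $F(\xi,\cdot)$ over $|\lambda|=r$ equals
$$c_n|\xi|^4r^2\big(A-|\xi|^{-2}\big),$$
where $A$ is the mean of $|x|^{-2}$ over a sphere in $\mathbb R^{n+2}$ of radius $r$ whose center has norm $|\xi|$.

For $n\ge3$ we have $\Delta|x|^{-2}=-2(n-2)|x|^{-4}$ in $\mathbb R^{n+2}$, so $A-|\xi|^{-2}\le-c(1+|\xi|)^{-4}$. Also, $A$ stays bounded as $\xi\to0$. Hence $M(\xi)\le-c\min(|\xi|^2,1)$. For $n=2$, Newton's theorem gives $A=\max(r,|\xi|)^{-2}$. Hence $M\le0$ everywhere, and $M(\xi)\le-c|\xi|^2$ for $|\xi|\le1$.

On the support of $w$, the functions $F(\xi,\cdot)/\min(|\xi|^2,1)$ are uniformly bounded, and are uniformly Lipschitz at any fixed distance from $\pm\xi$. For $|\xi|\ge4$ all their derivatives are uniformly bounded. Therefore
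$$|M_N-M|\le o(1)\min(|\xi|^2,1)\ \text{ uniformly in }\xi,\qquad |M_N-M|\le CN^{-4}\ \text{ for }|\xi|\ge4 .$$
For $n\ge3$, a multiple of $M_N(k/N)$ with $N$ large is the required $G$.

For $n=2$, sum $N^{-1}M_N(k/N)$ over dyadic $N\ge N_0$, with $N_0$ large and dyadic. The terms with $N\ge|k|$ are at most $-c|k|^2N^{-3}$. At most two terms have $1<|k|/N<4$. They are at most $o(1)/|k|$, and are absorbed by the first term with $N\ge|k|$. The remaining terms total at most $CN_0^{-5}$. So the sum is at most $CN_0^{-5}$ for all $k\ne0$, and at most $-cN_0^{-3}$ for $0<|k|\le N_0$. The series converges uniformly in $k$. Taking $N_0$ large, truncating and rescaling gives $G$. ∎

## 5 The Planar Case: A Local Estimate

In the plane, averaging gives no gain on scales much finer than that of the stirring, and $E$ may be spread over arbitrarily many scales. We show that a gain is nevertheless available wherever oscillations of $q$ sit on top of a comparable mean field. Write $\langle\cdot\rangle_B$ for the mean over $B$, and $B_R$ for the disc of radius $R$ about the origin.

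### 5.1 Energy in the Plane

Let $\mathcal X_L$ be the set of time-one maps of divergence-free fields $w_t$ which are supported in $\overline B_L$ and satisfy $\int_0^1\|Dw_t\|_{L^\infty}dt\le L$. Let $\ell(X)$ be the least value of this integral among such fields generating $X$. By Arzelà–Ascoli, $\mathcal X_L$ is compact under uniform convergence and $\ell$ is lower semicontinuous.

Let $\mathsf Q$ be the orthogonal projection onto gradients in $L^2(\mathbb R^2)$. It is also bounded on $L^3$. For a gradient field $q\in L^2_{\rm loc}(\mathbb R^2)$ and $X\in\mathcal X_L$, set
$$X_*q=(DX\,q)\circ X^{-1},\qquad J=X_*q-q,\qquad q^X=q+\mathsf QJ,$$
$$W(q,X)=2\int q\cdot J+\|\mathsf QJ\|_{L^2}^2 .$$
The divergence of $q^X$ is that of $q$ transported by $X$, and $W$ is the resulting change of energy.

Both $J$ and $W$ depend only on $q|_{B_L}$. To compute them, we may replace $q$ by a compactly supported gradient which agrees with it on $B_L$ and has norm at most $C\|q\|_{L^2(B_L)}$. Then $W=\|q^X\|_{L^2}^2-\|q\|_{L^2}^2$, and $\|q^X\|_{L^2}^2$ is given by the right-hand side of (4). In particular,
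$$W(q,Y\circ X)=W(q,X)+W(q^X,Y),\qquad W(q,X)\ge-C\|q\|_{L^2(B_L)}^2 .\tag{5}$$

Suppose $\epsilon=\|DX-I\|_{L^\infty}$ is small. The maximizer $f$ in (4) then satisfies $\|\nabla f-q\|_{L^2}\le C\epsilon\|q\|_{L^2(B_L)}$, and $q^X\circ X=DX^{-\top}\nabla f$. This gives
$$\begin{aligned}W(q,X)&=\int\big(|q|^2-|DX^{-\top}q|^2\big)+O\big(\epsilon^2\|q\|^2_{L^2(B_L)}\big),\\ \|q^X\circ X-q\|_{L^2(B_L)}&\le C\epsilon\|q\|_{L^2(B_L)}.\end{aligned}\tag{6}$$

The goal of this section is the following.

**Proposition 10.** *For all $\Lambda,\delta>0$ there is an $L$ with the following property. Suppose a gradient field $q$ on $\mathbb R^2$ satisfies*
$$\sup_{R\ge1}\langle|q|^3\rangle_{B_R}\le\Lambda^3,\qquad|\langle q\rangle_{B_1}|=\tfrac12,\qquad|\{|q|>1\}\cap B_1|\ge\delta|B_1| .\tag{7}$$
*Then $W(q,X)\le-1/L$ for some $X\in\mathcal X_L$.*

We argue by contradiction, which leads to the following notion.

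**Definition 11 (Frozen Sequences).** A sequence of gradient fields $q_j$ is *frozen* if it is bounded in $L^3_{\rm loc}$ and $\inf_{X\in\mathcal X_L}W(q_j,X)\to0$ for every $L$.

After passing to a subsequence, we write
$$q_j\rightharpoonup q,\qquad q_j\otimes q_j\rightharpoonup\Theta=q\otimes q+\Sigma .$$
The defect $\Sigma$ vanishes exactly when $q_j\to q$ in $L^2_{\rm loc}$. A superscript $\circ$ denotes the traceless part of a matrix.

### 5.2 The First-Order Condition

**Lemma 12.** *Let $(q_j)$ be frozen and let $B$ be a disc. Then $\int q_j\otimes q_j:Dw\to0$, uniformly over divergence-free $w\in C_c^\infty(B)$ with $\|Dw\|_{L^6}\le1$.*

*Proof.* Take $L$ with $B\subset B_{L-2}$, and positive $\epsilon_j\to0$ with $W(q_j,\cdot)\ge-\epsilon_j^2$ on $\mathcal X_L$. We use the penalization of Ekeland (1974). Under uniform convergence in $\mathcal X_L$ the field $J$ converges weakly in $L^2$, so $W(q_j,\cdot)$ is lower semicontinuous. Let $Y_j$ minimize $W(q_j,Y)+\epsilon_j\ell(Y)$, and put $q_j'=q_j^{Y_j}$. Comparison with the identity gives $\ell(Y_j)\le\epsilon_j$. The fields $q'_j$ are bounded in $L^3(B_L)$.

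Compose $Y_j$ with the short-time flow of a smooth divergence-free $w$ supported in $B_L$. Minimality, (5) and (6) give
$$2\Big|\int q_j'\otimes q_j':Dw\Big|\le\epsilon_j\|Dw\|_{L^\infty}.\tag{8}$$
By mollification, this extends to Lipschitz $w$ with compact support in $B_L$.

Next let $w'=\nabla^\perp\psi$ be supported in $\overline B_{L-1}$, with $\|\psi\|_{W^{2,6}}\le C$. We use the interpolation identity $(W^{2,3},W^{2,\infty})_{1/2,6}=W^{2,6}$ (DeVore and Scherer, 1979). For each $\lambda>0$ it gives $\psi_\lambda$ with
$$\|\psi_\lambda\|_{W^{2,\infty}}\le C\lambda,\qquad\|\psi-\psi_\lambda\|_{W^{2,3}}\le C/\lambda .$$
After a cutoff, $\psi_\lambda$ has compact support in $B_L$. Apply (8) to $\nabla^\perp\psi_\lambda$ and Hölder's inequality to the remainder. With $\lambda=\epsilon_j^{-1/2}$ we obtain
$$\Big|\int q_j'\otimes q_j':Dw'\Big|\le C\epsilon_j^{1/2}.\tag{9}$$

Finally, let $w$ be as in the statement. For large $j$, the field $w\circ Y_j^{-1}$ is supported in $B_{L-1}$, and its divergence is $O(\epsilon_j)$ in $L^6$. On a disc, the divergence has a bounded right inverse from zero-mean $L^6$ to $W_0^{1,6}$ (Bogovskii, 1979). Subtracting a corrector therefore gives a divergence-free $w'\in W_0^{1,6}(B_{L-1})$ with $\|(Dw')\circ Y_j-Dw\|_{L^6}\le C\epsilon_j$. By (6) and the $L^3$ bounds, $q_j'\circ Y_j-q_j\to0$ in $L^{12/5}(B_L)$. Changing variables by $Y_j$ in (9) proves the lemma. ∎

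### 5.3 Averaging over Twists

In polar coordinates about any center, consider the twists $X_t(r,\theta)=(r,\theta+t\beta(r))$. Here $\beta$ is smooth, nonincreasing, constant near $0$, and zero for large $r$. Put $b=-r\beta'\ge0$. Let $q_r,q_\theta$ be the polar components of $q$, and let $\bar q_r$ be the mean of $q_r$ over circles. Define
$$P(q)=\int b\,\big[(q_r-\bar q_r)^2-q_\theta^2\big]=\int b\,\big[q_r^2-q_\theta^2-\bar q_r^{\,2}\big].$$
If the twisting time has the Cauchy law $d\pi_\varepsilon=\frac{\varepsilon\,dt}{\pi(\varepsilon^2+t^2)}$, the mean change of energy is controlled by this explicit quantity.

**Lemma 13.** *For every gradient field $q\in L^2_{\rm loc}$ and every $\varepsilon>0$,*
$$\int W(q,X_t)\,d\pi_\varepsilon(t)\le\varepsilon P(q)+\varepsilon^2\int b^2|q|^2 .$$

*Proof.* By (5) and Fatou's lemma, we may assume $q=\nabla u$ with $u\in C_c^\infty$. Put $s=\log r$, expand $u=\sum_ku_k(s)e^{ik\theta}$, and let $f_k=-u_k''+k^2u_k$. The twist leaves the mode $k=0$ unchanged and multiplies $f_k$ by $e^{-ikt\beta}$. Up to a factor $2\pi$, the energy of a mode $k\neq0$ is
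$$\int\big(|u_k'|^2+k^2|u_k|^2\big)\,ds=\iint f_k(s)\overline{f_k(\tilde s)}\,\frac{e^{-|k||s-\tilde s|}}{2|k|}\,ds\,d\tilde s .$$

We have $\int e^{it\xi}d\pi_\varepsilon=e^{-\varepsilon|\xi|}$, and $\beta$ is monotone. So twisting and averaging replaces $|s-\tilde s|$ in the kernel by $|\sigma(s)-\sigma(\tilde s)|$, where $\sigma=s-\varepsilon\beta$ and $\sigma'=1+\varepsilon b$. The new kernel is the Green function of $-\partial_s\frac1{\sigma'}\partial_s+k^2\sigma'$. The averaged energy of the mode is therefore
$$\sup_g\int\Big(2\operatorname{Re}(u_k'\bar g'+k^2u_k\bar g)-\frac{|g'|^2}{\sigma'}-k^2\sigma'|g|^2\Big)ds\le\int\Big(\sigma'|u_k'|^2+\frac{k^2|u_k|^2}{\sigma'}\Big)ds .$$
Subtract the original energy, use $1/\sigma'-1\le-\varepsilon b+\varepsilon^2b^2$, and sum over $k\ne0$. ∎

For a frozen sequence, the negative parts of $W(q_j,X_t)$ are uniformly bounded by (5), and tend to zero for each $t$. Also, $\pi_\varepsilon\ge\varepsilon\pi_1$ for $\varepsilon\le1$. Letting $j\to\infty$ and then $\varepsilon\to0$ in Lemma 13 gives
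$$\liminf_jP(q_j)\ge0,\qquad\limsup_j\int|W(q_j,X_t)|\,d\pi_1(t)\le\limsup_jP(q_j).\tag{10}$$

**Lemma 14.** *The limits of a frozen sequence satisfy $\nabla\cdot q\in L^2_{\rm loc}$ and, for a universal $c>0$,*
$$\nabla\cdot\nabla\cdot\Theta^\circ\ge c\,(\nabla\cdot q)^2\quad\text{in distributions.}$$

*Proof.* Fix a profile $b\not\equiv0$, and apply (10) with center $y$ and profile $b_a(z)=b(|z|/a)$. With $\hat z=z/|z|$, weak lower semicontinuity and the Cauchy–Schwarz inequality give
$$2\int b_a(z)\,\Theta^\circ(y+z):\hat z\otimes\hat z\,dz\ \ge\int b_a\bar q_r^{\,2}\ \ge\ \frac{\big(\int b_aq_r\big)^2}{\int b_a}\ =\ c\,a^4\,(\eta_a*\nabla\cdot q)(y)^2 .$$
Here $\eta_a$ is the mollifier at scale $a$ with profile proportional to $\int_{|z|}^\infty b$.

Divide by $a^4$ and integrate against a nonnegative test function of $y$. On the left, the Taylor terms of orders zero and one vanish by angular integration. The second-order term gives $\frac14\big(\int b|z|^2dz\big)\,\nabla\cdot\nabla\cdot\Theta^\circ$. Letting $a\to0$ proves both claims. ∎

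### 5.4 Rigidity

When the limits are constant, twists cost no energy. We can then rotate the fine structure relative to the mean field, and the first-order condition must hold in almost every orientation.

**Lemma 15.** *Suppose a frozen sequence has constant limits $q$ and $\Theta$. Then $\Sigma^\circ=0$. If $q\ne0$, then $\Sigma=0$.*

*Proof.* Take $\beta=1$ on $[0,1]$ and $\beta=0$ on $[2,\infty)$. Since $\Theta$ is constant, $\limsup P(q_j)\le0$. By (10), along a subsequence, $W(q_j,X_t)\to0$ for a.e. $t$. Fix such a $t\notin\pi\mathbb Z$. Write $X=X_t$, and let $O$ be the rotation through the angle $t$. By (5), the sequence $(q_j^X)$ is frozen.

Write $q_j=q+g_j$, so that $g_j\rightharpoonup0$. Constant fields are divergence-free, so $q_j^X=q+g_j^X$. On $B_1$ and outside $\overline B_2$, the field $g_j^X-X_*g_j$ is both divergence-free and curl-free. It is also weakly null, so it tends to zero locally uniformly there. Thus
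$$q_j^X=q+O\,g_j(O^{-1}\cdot)+o(1)\ \text{ in }B_1,\qquad q_j^X=q_j+o(1)\ \text{ outside }\overline B_2 .\tag{11}$$

Let $\Theta'$ be a weak limit of $q^X_j\otimes q_j^X$, and put $\tau=(\Theta'-\Theta)^\circ$. By (11), $\tau$ has compact support. By Lemma 14, $\nabla\cdot\nabla\cdot\tau$ is nonnegative. Its total mass is zero, so it vanishes. By Lemma 12, $\nabla\cdot\tau$ is also curl-free. It is therefore harmonic with compact support, so $\nabla\cdot\tau=0$. For a symmetric traceless matrix these are the Cauchy–Riemann equations, and hence $\tau=0$. On $B_1$ this reads $O\Sigma^\circ O^\top=\Sigma^\circ$, so $\Sigma^\circ=0$.

Now suppose $q\neq0$. Apply Lemma 12 to $(q_j^X)$ on $B_{1/2}$, use (11), and rotate back. This gives the conclusion of Lemma 12 for $O^{-1}q+g_j$. Subtract the same conclusion for $q+g_j$. With $z=O^{-1}q-q$, we find
$$\int g_j\cdot\nabla(z\cdot w)+\int g_j\cdot(z\cdot\nabla)w\to0$$
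uniformly in $w$. The second integral is zero, since $g_j$ is a gradient and $w$ is divergence-free.

Two suitable values of $t$ give linearly independent vectors $z$. Taking $w=\nabla^\perp\psi$, we deduce for $k=1,2$ that
$$\int g_j\cdot\nabla\partial_k\psi=\int (g_j)_k\,\Delta\psi\to0,\tag{12}$$
uniformly over $\psi\in C_c^\infty(B_{1/2})$ bounded in $W^{2,6}$.

Given $f\in C_c^\infty(B_{1/4})$ with $\|f\|_{L^6}\le1$, let $\psi$ be its Newtonian potential times a fixed cutoff in $C_c^\infty(B_{1/2})$ which equals $1$ on $B_{1/3}$. Then $\psi$ is bounded in $W^{2,6}$, and $\Delta\psi-f$ is bounded in $C^1$. Since $g_j\rightharpoonup0$, (12) gives $\int g_jf\to0$ uniformly in $f$. So $g_j\to0$ in $L^{6/5}(B_{1/4})$, and by the $L^3$ bound also in $L^2(B_{1/4})$. As $\Sigma$ is constant, $\Sigma=0$. ∎

*Proof of Proposition 10.* If the claim fails for each $L=j$, there is a frozen sequence $(q_j)$ satisfying (7). Pass to a subsequence with limits $q$ and $\Theta$, and with $|q_j|^3\rightharpoonup\nu$ as measures.

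Almost every $x$ is a Lebesgue point of $q$ and $\Theta$ and satisfies $\sup_{r\le1}r^{-2}\nu(\overline B_r(x))<\infty$. Fix such an $x$ and let $r_i\to0$. Dilation by a fixed $r_i$ multiplies $W$ by $r_i^{-2}$. So if $j_i\to\infty$ fast enough, the fields $q_{j_i}(x+r_i\,\cdot)$ form a frozen sequence with constant limits $q(x)$ and $\Theta(x)$. Lemma 15 gives
$$\Sigma^\circ=0\ \text{ a.e.},\qquad\Sigma=0\ \text{ a.e. on }\{q\ne0\}.\tag{13}$$

By Lemma 14, $\varrho=\nabla\cdot q$ lies in $L^2_{\rm loc}$, so $q\in H^1_{\rm loc}$. By (13), $\nabla\cdot\Theta^\circ=\nabla\cdot(q\otimes q)^\circ=\varrho q$. Lemma 14 thus reads $\nabla\cdot(\varrho q)\ge c\varrho^2$. Testing with $\chi^2$ and using the Cauchy–Schwarz inequality, we get
$$\int\chi^2\varrho^2\le C\int|q|^2|\nabla\chi|^2 .$$
Take the standard logarithmic cutoff $\chi=\min\{1,(1-\log|x|/\log R)_+\}$. By (7), the right-hand side is $O(1/\log R)$. Hence $\varrho=0$.

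So $q$ is harmonic, and the means of $|q|^3$ over large discs are bounded. It is therefore constant, with $|q|=\frac12$ by (7). Now (13) gives $\Sigma=0$, so $q_j\to q$ in $L^2(B_1)$. This contradicts the last condition in (7). ∎

## 6 The Planar Case: Selection of Scales

We return to the torus. If $E$ is concentrated on a small set, the gain from Proposition 10 may be only a small fraction of $E$. The effort is then small as well, and the next result controls their ratio.

**Proposition 16.** *Let $n=2$ and $h>0$. There is $c(h)>0$ such that every nonconstant $\rho\in L^\infty(\Omega)$ admits $\gamma\in(0,h]$ and $\rho'$ with*
$$m(\rho,\rho')\le\gamma,\qquad E(\rho')\le(1-c(h)\gamma)\,E(\rho).$$

*Proof.* (1) *Choice of a level.* The field $q$ is continuous and not identically zero. After multiplying $\rho$ by a constant, we may assume that $\lambda=1$ attains at least half of $\sup_\lambda\lambda^4|\{|q|>\lambda\}|$. With $\mu=|\{|q|>1\}|$, this means $|\{|q|>\lambda\}|\le2\mu\lambda^{-4}$ for all $\lambda>0$. Integrating in $\lambda$ gives
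$$E(\rho)\le C\sqrt\mu\le C,\qquad\int_{|q|>1/4}|q|\le C\mu,\qquad\int_{|q|>\lambda}|q|^3\le C\mu/\lambda .\tag{14}$$

Extend $q$ periodically. By the weak-type maximal inequality and (14), the set where $\sup_r\langle|q|^3\rangle_{B_r(x)}>\Lambda^3$ has measure at most $C\mu\Lambda^{-4}$. For a universal $\Lambda$, the set
$$G=\{x\in\Omega:\ |q(x)|>1,\ \ \sup\nolimits_r\langle|q|^3\rangle_{B_r(x)}\le\Lambda^3\}$$
therefore has measure at least $\mu/2$.

Since $q$ has zero mean, $\langle q\rangle_{B_r(x)}\to0$ as $r\to\infty$. So each $x\in G$ has a radius $r(x)$ with $|\langle q\rangle_{B_{r(x)}(x)}|=\frac12$. Put $r_0=c_0\min(h,1)$, where $c_0$ is a small universal constant.

(2) *A large disc.* Suppose $r(x)\ge r_0$ for some $x\in G$. The Fourier transform of the indicator of the unit disc is $O(|\xi|^{-3/2})$. By the Cauchy–Schwarz inequality,
$$\tfrac12\le Cr_0^{-3/2}\Big[\Big(\sum_{|k|\le K}E_k\Big)^{1/2}+K^{-1/2}E(\rho)^{1/2}\Big].$$
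Since $E(\rho)\le C$, Proposition 9 applies with parameters depending only on $h$. We take $\gamma=h$.

(3) *Small discs.* Suppose instead that $r(x)<r_0$ on $G$. By Besicovitch's theorem, countably many discs $D_i=B_{r_i}(x_i)$, with $x_i\in G$ and $r_i=r(x_i)$, cover $G$ with bounded overlap. Each satisfies $\int_{D_i\cap\{|q|>1/4\}}|q|\ge|D_i|/4$, so $\sum|D_i|\le C\mu$ by (14).

For a small universal $\delta$, the discs with $|G\cap D_i|<\delta|D_i|$ cover a part of $G$ of measure at most $\mu/4$. Discard them. The remaining discs have a union of measure at least $\mu/4$, and each rescaled field $q(x_i+r_i\,\cdot)$ satisfies (7). Proposition 10 gives a universal $L$ and maps $X_i\in\mathcal X_L$ with $W\le-1/L$.

We localize these gains so that they can be added. In rescaled coordinates, the field $J$ of Section 5.1 is supported in $\overline B_L$ and universally bounded in $L^2$. For $R\ge2L$ we thus have $|\mathsf QJ|\le CR^{-2}$ on $\partial B_R$, and the flux of $\mathsf QJ$ through this circle is zero. Let $\zeta$ be harmonic in $B_R$, with normal derivative equal to the normal component of $\mathsf QJ$. Then $\|\nabla\zeta\|_{L^2(B_R)}\le C/R$.

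The field $J'=(\mathsf QJ-\nabla\zeta)1_{B_R}$ has the same divergence as $J$, so $\int q\cdot J'=\int q\cdot J$. For a large universal $R$, it follows that
$$2\int q\cdot J'+\|J'\|_{L^2}^2\le-\frac1{2L}.\tag{15}$$

If $c_0$ is small, the discs $B_{Rr_i}(x_i)$ embed in the torus. Vitali's lemma gives a disjoint subfamily of them with $\sum r_i^2\ge2c_1\mu$, for a universal $c_1>0$. Selecting its members one at a time, we obtain a finite subfamily with
$$\min(c_1\mu,r_0^2)\le a:=\sum r_i^2\le2r_0^2 .$$
Run the corresponding rescaled flows simultaneously, and let $\rho'$ be the result. Rescaling preserves $\|Dw\|_{L^\infty}$ and the supports are disjoint. So the effort is at most $\gamma:=C\sqrt a$, and $\gamma\le h$ if $c_0$ is small.

Let $J_i'$ be the fields of (15) in the original coordinates. They have disjoint supports, and $\rho'-\bar\rho=-\nabla\cdot(q+\sum J_i')$. Therefore
$$E(\rho')\le\Big\|q+\sum J_i'\Big\|_{L^2}^2\le E(\rho)-\frac a{2L}.$$
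Finally, (14) gives $a/\gamma\ge c\min(\sqrt\mu,r_0)\ge c(h)E(\rho)$. ∎

*Proof of Theorem 5.* For $n\ge3$ this is Proposition 9. Let $n=2$, let $\rho$ be nonconstant, and put
$$V(s)=\min_{m(\rho,\rho')\le s}E(\rho').$$
Let $c=c(h/2)$ be the constant of Proposition 16, and let $s_*$ be the supremum of those $s\in[0,h]$ for which $V(s)\le e^{-cs}E(\rho)$. Since $V$ is nonincreasing, this inequality also holds at $s_*$.

Suppose $s_*\le h/2$. Applying Proposition 16 to a minimizer for $V(s_*)$ gives $\gamma\in(0,h/2]$ with $V(s_*+\gamma)\le e^{-c\gamma}V(s_*)$. This contradicts the choice of $s_*$. Hence $s_*>h/2$, and $V(h)\le e^{-ch/2}E(\rho)$. ∎

## 7 Discussion

In the enstrophy geometry on the torus, every bounded density lies within distance $h$ of one whose mix-norm is smaller by a fixed factor. The gradient flow need not find these improvements. The fixed-point argument of Section 3.2 explains why. Its obstruction to mixing uses only that the closed-loop flow depends weakly continuously on the datum and does not increase $E$.

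The constant in Theorem 5 must degenerate with the look-ahead. Within distance $h$ of a nonconstant equilibrium we have $\|v[\rho]\|\le Ch$, so $\kappa(n,h)\le Ch^2$ for small $h$. For $n\ge3$, the proof of Proposition 9 attains this order. For $n=2$ we have not determined the order.

Several questions remain open. Theorem 4 rules out any prescribed rate for generic bounded data, but it does not decide whether such data are eventually mixed. Our smooth trapped states are symmetric, so the instantaneous rule may still mix typical smooth data exponentially, as simulations suggest. We have also not treated domains with boundary.

## References

Alberti, G., Crippa, G., Mazzucato, A.L. (2019). Exponential self-similar mixing by incompressible flows. *J. Amer. Math. Soc.* 32, 445–490.

Bedrossian, J., Flynn, P., Punshon-Smith, S. (2024). Negative regularity mixing for random volume preserving diffeomorphisms. arXiv:2410.19251.

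Bogovskii, M.E. (1979). Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Dokl. Akad. Nauk SSSR* 248, 1037–1040.

Coghi, M., Maurelli, M. (2023). Existence and uniqueness by Kraichnan noise for 2D Euler equations with unbounded vorticity. arXiv:2308.03216.

Cortelezzi, L., Adrover, A., Giona, M. (2008). Feasibility, efficiency and transportability of short-horizon optimal mixing protocols. *J. Fluid Mech.* 597, 199–231.

Coti Zelati, M., Drivas, T.D., Gvalani, R.S. (2023). Statistically self-similar mixing by Gaussian random fields. arXiv:2309.15744.

Crippa, G., De Lellis, C. (2008). Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616, 15–46.

DeVore, R., Scherer, K. (1979). Interpolation of linear operators on Sobolev spaces. *Ann. of Math.* 109, 583–599.

DiPerna, R.J., Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98, 511–547.

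Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.* 47, 324–353.

Elgindi, T.M., Zlatoš, A. (2019). Universal mixers in all dimensions. *Adv. Math.* 356, 106807.

Emerick, M., Igraszek, J., Bamieh, B. (2026). Fluid mixing and incompressible optimal transport. arXiv:2610.09235.

Guo, J., Wen, B., Seis, C., Doering, C.R. (2026). Long-time behavior of optimal mixing in an advection-diffusion shell model. arXiv:2608.14346.

Iyer, G., Kiselev, A., Xu, X. (2014). Lower bounds on the mix norm of passive scalars advected by incompressible enstrophy-constrained flows. *Nonlinearity* 27, 973–985.

Kumar, A., Weber, F. (2026). Mixing and small-scale formation in a passive divergence-free vector field. arXiv:2605.12883.

Lin, Z., Thiffeault, J.-L., Doering, C.R. (2011). Optimal stirring strategies for passive scalar mixing. *J. Fluid Mech.* 675, 465–476.

Seis, C. (2013). Maximal mixing by incompressible fluid flows. *Nonlinearity* 26, 3279–3289.

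Yao, Y., Zlatoš, A. (2017). Mixing and un-mixing by incompressible flows. *J. Eur. Math. Soc.* 19, 1911–1948.

Zhu, S., Lin, Z., Li, L., Ding, L. (2024). Optimal stirring strategies for passive scalars in a domain with a general shape and no-flux boundary condition. arXiv:2401.05684.
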